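# Forecasting Reduces to Accuracy: Sharp Pass@k Horizons for Every Repeatable Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Known horizons for pass@k forecasting assume that every response is graded correctly. We replace exact grading by an arbitrary repeatable verifier: a finite menu of tests whose outcomes are independent given the response's hidden type. The distribution of types is unrestricted, so error rates may be unknown and may vary across tasks and responses. An evaluator has $M$ tasks and makes at most $b$ adaptive test calls on each. For a fixed target error and $M$ above a constant, we determine the required budget up to constant factors in $b$ and $\log M$ that do not depend on the verifier. If $k\ge(\log M)^2$, it is $b\asymp kR/\log M$, where $R$ calls are needed to grade one response with confidence $2/3$. If $k\le(\log M)^2$, pass@k is estimable from $(b,M)$ exactly when pass@1 is estimable from $(b/\sqrt k,\,M^{1/\sqrt k})$. For a judge with unknown error probabilities at most $1/2-\Delta$, the horizon is $k\asymp\Delta^2b\min\{b,\log M\}$. The proof is a composition theorem for OR whose two endpoints are the known theorems for randomized query complexity and approximate degree. Repeatability matters. With one verdict per response and a fixed positive false-positive rate, even pass@b is not estimable when $b\gg(\log M)^3$.

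## 1 Introduction

Pass@k is the probability that at least one of $k$ sampled responses solves a random task. It is often forecast at values of $k$ far above the evaluation budget (Brown et al., 2024; Kazdan et al., 2025). Dewasurendra (2026) showed that, without a model of task difficulty, $b$ attempts per task support such forecasts up to $k\asymp b^2$. Zhang et al. (2026) showed that with $M$ tasks the horizon is $\min\{b^2,b\log M\}$. Both results treat correctness labels as exact. Actual labels come from language-model judges, test suites, and step checkers, whose false positives accumulate as $k$ grows (Stroebl et al., 2024).

We ask how much verification a forecast of true pass@k requires. Two approaches suggest themselves. One can retest every response until its error probability is below $1/k$, at an extra cost of $\log k$. Alternatively, one can leave the labels noisy and remove their bias across tasks. For pass@1, the second approach can use far fewer calls per task than it takes to grade a single response.

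We answer the question for all repeatable verifiers at once. At fixed error, for $M$ above a constant, and up to constant factors in $b$ and $\log M$,

$$\text{pass@}k\text{ is estimable from }(b,M)\iff\text{pass@1 is estimable from }\Big(\frac{bt}{k},\,M^{1/t}\Big),\qquad t=\min\{\sqrt k,\log M\}.\tag{1}$$

In particular, the factor $\log k$ is unnecessary. Removing bias across tasks saves only a constant factor once $k\ge(\log M)^2$.

Our main contributions are:

- We prove (1), with lower bounds against all adaptive policies that respect the per-task cap.
- We derive explicit horizons for judges with unknown, response-dependent errors and for noisy step-by-step checking.
- We prove the underlying composition theorem for OR, which tracks both the number of calls and the range of an estimator. Its main new step is an explicit noise-tolerant polynomial that computes a parity from ORs with controlled degree and coefficient sum.
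- We find the smaller horizon that applies when error rates are known but verdicts cannot be repeated.

## 2 Model and Forecasting Horizons

**Observation model.** Each response has a hidden type $s\in\mathcal S$, which determines its correctness $g(s)\in\{0,1\}$. Both values of $g$ occur. A *repeatable verifier* is a finite menu of tests, each with finitely many outcomes and a known outcome law for every type. A *call* applies one test to one response. Calls are independent given the types. A type may encode its own error probabilities, so the evaluator need not know any error rate.

A task is a law $\mu$ on $\mathcal S$, with success probability $p(\mu)=\mu\{g=1\}$. Tasks are iid from an unrestricted population $F$. The target is

$$\theta_k(F)=\mathbb E_F\big[1-(1-p(\mu))^k\big].$$

A policy receives $M$ tasks, generates iid responses from each, and makes at most $b$ calls per task. It may be randomized and may adapt within and across tasks.

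Fix $\varepsilon\in(0,1/2)$. Let $B_k(m)$ be the least $b$ for which some policy with $M=\lceil e^m\rceil$ tasks satisfies

$$\sup_F\mathbb E|\widehat\theta-\theta_k(F)|\le\varepsilon .$$

Put $B_k(\infty)=\inf_mB_k(m)$. The *horizon* is the largest $k$ with $B_k(m)\le b$. Let $R$ be the least number of calls with which a randomized procedure outputs $g(s)$ with probability at least $2/3$ for every $s$. These quantities may be infinite.

### 2.1 Reduction to pass@1

**Theorem 1** (Sharp verification budget). *There are constants $c,C,m_0>0$, depending only on $\varepsilon$, such that the following hold for every repeatable verifier, every $k\ge1$, and every $m\ge m_0$.*

*(i) If $m\le\sqrt k$, then*

$$c\,\frac{kR}{m}\le B_k(m)\le C\,\frac{kR}{m}.$$

*(ii) If $m\ge\sqrt k$, then*

$$c\sqrt k\,B_1\Big(\frac{Cm}{\sqrt k}\Big)\le B_k(m)\le C\sqrt k\,B_1\Big(m_0+\frac{cm}{\sqrt k}\Big).$$

We also show that $B_1(m)\asymp R$ on every bounded range of $m\ge m_0$. Both parts therefore have the form (1). Since $\varepsilon$ may be arbitrarily close to $1/2$, the lower bounds exclude any fixed improvement over the constant forecast $1/2$.

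**Corollary 1** (Unlimited tasks). *For every repeatable verifier, $B_k(\infty)\asymp\sqrt k\,B_1(\infty)$, with constants depending only on $\varepsilon$.*

This follows by letting $m\to\infty$ in (ii). The square law thus holds for every repeatable verifier, once $b$ is measured in units of the depth needed to estimate accuracy.

### 2.2 Noisy judges

Suppose a response has $N$ steps and is correct exactly when all of them are valid. A call asks a judge about one step. The judge errs with probability at most $1/2-\Delta$. That probability is unknown and may depend arbitrarily on the task, response, and step.

**Corollary 2** (Unknown error rates). *For this verifier, with $0<\Delta\le1/2$ and $m\ge m_0$,*

$$B_k(m)\asymp\max\Big\{\frac{\sqrt{kN}}{\Delta},\ \frac{kN}{\Delta^2m}\Big\},$$

*with constants depending only on $\varepsilon$. The transition occurs at $k\asymp(\Delta^2/N)\,b\min\{b,\log M\}$.*

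Exact grading is the case $N=1$, $\Delta=1/2$, which recovers the two horizons cited in the introduction.

**What calibration buys.** Take $N=1$ and suppose every verdict is wrong with probability exactly $1/2-\Delta$. The correction of Rogan and Gladen (1978) then estimates pass@1 from one call per task when $M\ge C/\Delta^2$. By Corollary 1, the horizon with unlimited tasks is $b^2$, however weak the judge is. But $R\asymp\Delta^{-2}$. When $k\ge(\log M)^2$, Theorem 1 requires $b\asymp k/(\Delta^2\log M)$, the same budget as for unknown error rates.

### 2.3 Verdicts that cannot be repeated

Some errors persist under retesting. If a correct and an incorrect type are indistinguishable, then $R=\infty$ and the task class must be restricted. The natural restriction is a known, common pair of error rates.

**Proposition 1** (One verdict per response). *Suppose each response receives one binary verdict. On every task, incorrect responses are accepted with known probability $f\in[0,1/4]$, and correct responses with known probability $\tau\in[1/2,1]$. For $m$ above a constant, the least number of verdicts per task giving error $\varepsilon$ is of order*

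$$\max\{\sqrt k,\ k/m,\ fk^2/m^3\}.$$

*All constants depend only on $\varepsilon$.*

The transition now occurs at

$$k\asymp\min\big\{b^2,\ b\log M,\ (b/f)^{1/2}(\log M)^{3/2}\big\}.$$

This is below $b$ when $fb\gg(\log M)^3$, so even pass@k values within the sampled budget become inaccessible.

## 3 A Scaling Law for Scores

A *$(b,m)$-score* is the output of a randomized adaptive procedure that makes at most $b$ calls on a given tuple of responses and returns a number in $[-e^m,e^m]$. Its mean is a function of the tuple's types. Write $\mathcal M(b,m)$ for the set of these means.

Let $\mathrm{OR}_k$ indicate that at least one of $k$ responses is correct, and define

$$d_k(m)=\min\{b:\ \|u-\mathrm{OR}_k\|_\infty\le1/20\text{ for some }u\in\mathcal M(b,m)\}.$$

Averaging over many tasks permits scores with a large range. Up to constants, this is all that additional tasks provide.

**Proposition 2** (Scores suffice). *There is $C=C(\varepsilon)$ such that, for every repeatable verifier, $k\ge1$, and $m\ge0$,*

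$$B_k(C(m+1))\le C\,d_k(m),\qquad d_k(C(m+1))\le C\,B_k(m).$$

**Theorem 2** (Scaling law). *There is an absolute constant $C_0\ge1$ such that, for every repeatable verifier and all integers $k,T\ge1$:*

*(a) $d_{kT}\big(C_0\sqrt T(m+1)\big)\le C_0\sqrt T\,d_k(m)$ for $m\ge0$.*

*(b) $d_k\big(C_0m/\sqrt T\big)\le C_0\,d_{kT}(m)/\sqrt T$ for $m\ge\sqrt T$.*

*Proof sketch.* Part (a) applies a noise-tolerant Newman–Rivlin polynomial to $T$ blocks of $k$ responses.

For (b), a score for $\mathrm{OR}_{kT}$ approximates the OR of any subset of the blocks. We combine these $2^T$ approximations into the parity of the $T$ block values. The combining polynomial has degree $O(\sqrt T)$ and coefficient sum $e^{O(T)}$. The parity therefore has a score with $O(b\sqrt T)$ calls and log-range $O(m\sqrt T)$. A direct-sum argument divides both resources by $T$.

To obtain Theorem 1, take $\sqrt T\asymp\min\{\sqrt k,m\}$. Either each block is a single response, or the block score has bounded range and is an ordinary randomized algorithm. Complete proofs are in the appendices.

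## 4 Related Work and Limitations

**Pass@k and imperfect verification.** Singh and Singh (2026) also study identification from exact counts. Iyengar (2026) analyzes test-time compute allocation under imperfect verifiers, including response-level acceptance probabilities. For $k=N=1$, Corollary 2 concerns the fraction of coins with bias above $1/2$. Lee and Valiant (2021) solve that problem under a total budget. Its two resolution scales, $1/b$ and $1/\sqrt{b\log M}$, appear in Vinayak et al. (2019). Proposition 2 uses the duality between linear estimators and two-point bounds (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

**Composition theorems.** When tests read bits of a Boolean input, $d_k(0)$ is randomized query complexity up to constants, and $\inf_m d_k(m)$ is approximate degree. OR composition at these endpoints is due to Göös et al. (2018) and Ben-David et al. (2018), respectively. Degree–weight tradeoffs are known for OR itself and other specific families (Bogdanov and Williamson, 2017; Huang and Viola, 2022). We know of no earlier tight tradeoff for an arbitrary inner function.

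The route from OR through parity is that of Ben-David et al., who use the group-testing algorithm of Belovs (2015). The generic coefficient bound for the resulting polynomial is $e^{O(T^{3/2})}$, which is too large here. Our replacement adapts the repeated rotation and projection of interaction-free measurement (Kwiat et al., 1995). It is an identity between real matrices, and every policy in this paper is classical.

Several other steps adapt known arguments. The rounding series is from Sherstov (2013). The tournament is from Feige et al. (1994), and the embedding in Lemma 2 is from Göös et al. (2018). Lemma 5 combines the error-removal idea of Sherstov (2012) with the product bound for fair decision trees of Shaltiel (2003).

**Limitations.** The results concern a fixed error. They do not give its exponential decay rate, which Zhang et al. (2026) obtain for exact labels. Constants are not optimized. The bounds are worst-case over type distributions, and favorable distributions can be cheaper. We assume a deterministic per-task cap, iid responses within a task, and conditionally independent calls.

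## 5 Conclusion

For every repeatable verifier, forecasting pass@k is a rescaled version of estimating accuracy. When $k\ge(\log M)^2$, the verifier enters through the single number $R$, and the transition occurs at $k\asymp b\log M/R$. An evaluation that forecasts pass@k should therefore report its verification budget and whether verdicts can be repeated.

## A Scores and Forecasts

### A.1 Closure and duality

The *weight* of a polynomial is the sum of the absolute values of its coefficients. If $P$ has degree at most $n$ and weight at most $\Lambda$, where $\Lambda\ge1$, then

$$u_1,u_2,\ldots\in\mathcal M(b,m)\quad\Longrightarrow\quad P(u_1,u_2,\ldots)\in\mathcal M(nb,\ nm+\log\Lambda).\tag{2}$$

To see this, sample a monomial in proportion to its absolute coefficient. Run an independent score for each factor on the same responses, multiply, and rescale.

Suppose $u\in\mathcal M(b,m)$ approximates a $\{0,1\}$-valued function within $\eta<1/2$. By Weierstrass's theorem and (2), any error $\eta'>0$ is attainable in $\mathcal M(Cb,C(m+1))$, where $C=C(\eta,\eta')$. We call this *amplification*.

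Calls on a response of known type can be simulated at no cost. Padding with a fixed incorrect type shows that $d_k(m)$ is nondecreasing in $k$. It is nonincreasing in $m$.

We use two classical facts. A polynomial of degree $n\ge1$ bounded by $2$ on $[0,1]$ has weight at most $C^n$. Also, $x^T$ is within $2e^{-n^2/T}$ of a degree-$n$ polynomial on $[0,1]$ (Newman and Rivlin, 1976).

For laws $F,G$ on tuples of types, let $\mathrm{TV}_b(F,G)$ be the largest total variation distance between the transcripts of a $b$-call procedure under the two laws.

**Lemma 1** (Duality). *Let $h$ map tuples of a fixed length to $[0,1]$, and let $\eta,\delta\in(0,1)$. At least one of the following holds:*

1. *Some $u\in\mathcal M(b,\log(1+1/\delta))$ satisfies $\|u-h\|_\infty\le\eta$.*
2. *Some finitely supported laws $F,G$ satisfy $\mathbb E_Fh-\mathbb E_Gh>2\eta$ and $\mathrm{TV}_b(F,G)<\delta$.*

*Proof.* Put $\Lambda=1/(2\delta)$. The set $\Lambda\mathcal M(b,0)$ is the convex hull of finitely many functions. The minimax theorem gives

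$$\min_{u\in\Lambda\mathcal M(b,0)}\big[\sup(h-u)-\inf(h-u)\big]=\sup_{F,G}\big[\mathbb E_Fh-\mathbb E_Gh-2\Lambda\,\mathrm{TV}_b(F,G)\big],$$

where the supremum is over finitely supported laws. If this value exceeds $2\eta$, the second alternative holds. Otherwise, add to the minimizer the midpoint of the range of $h-u$. The resulting score is bounded by $2\Lambda+1$ and has error at most $\eta$. □

### A.2 Forecasting with scores

*Proof of Proposition 2.* Amplify a score for $\mathrm{OR}_k$ to error $\varepsilon/2$. Apply it to $k$ iid responses on each task and average. Only responses that are tested need to be generated. The bias is at most $\varepsilon/2$, and the standard deviation is at most $e^{C(m+1)}/\sqrt M$. This proves the first inequality.

Conversely, suppose a policy with cap $b$ and $M=\lceil e^m\rceil$ tasks has error at most $\varepsilon$. Fix $\eta\in(\varepsilon,1/2)$ and an integer $L$ with $\eta+e^{-L/2}<1/2$. Let $k'=\lceil k/L\rceil$. For $x\in\mathcal S^{k'}$, let $\mu_x$ be its empirical law and put

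$$h(x)=1-(1-p(\mu_x))^k.$$

If $k'=1$, then $h=\mathrm{OR}_1$. Otherwise $k/k'\ge L/2$. In both cases $\|h-\mathrm{OR}_{k'}\|_\infty\le e^{-L/2}$.

Apply Lemma 1 with $\delta=(1-\varepsilon/\eta)/M$. Suppose the second alternative holds, and view $F,G$ as task populations through $x\mapsto\mu_x$. A procedure with access to $x$ can simulate this task by choosing a uniform index for each generated response.

Change the law of one task at a time from $F$ to $G$, simulating all other tasks internally. Each change moves the policy's transcript law by at most $\delta$, so the total distance is at most $M\delta$. The two expected errors then sum to more than $2\eta(1-M\delta)=2\varepsilon$, a contradiction.

The first alternative therefore holds. Amplification gives $d_{k'}(C(m+1))\le Cb$. Theorem 2(a), proved independently in Appendix B, with $T=L$ gives the same bound for $d_k$ with a larger $C$. □

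### A.3 Scores of bounded range

**Lemma 2.** *For $0\le m\le m_1$, we have $d_k(m)\asymp kR$, with constants depending only on $m_1$.*

*Proof.* For the upper bound, pad to a power of two and run a knockout tournament. In round $i$, grade both candidates by a majority of $O(i)$ runs of the $R$-call procedure, with error at most $2^{-i}/100$ each. Advance a candidate graded correct if there is one, and an arbitrary candidate otherwise. Grade the winner with error at most $1/100$ and output that grade.

If some response is correct, a union bound along its path shows that the winner is incorrect with probability at most $2/100$. The total error is at most $3/100$. The cost is $O(R+R\sum_ik2^{-i}i)=O(kR)$.

For the lower bound, average $O(e^{2m_1})$ copies of a score and threshold at $1/2$. This gives an algorithm for $\mathrm{OR}_k$ with error at most $1/10$ and $b\le Cd_k(m)$ calls.

Take any finitely supported law on types. Let $\nu$ be its conditional law on incorrect types, or a fixed incorrect type if these have mass zero. Place the response to be graded at a uniform position among $k-1$ simulated draws from $\nu$. Run the algorithm, but stop and answer $1$ if it requests more than $10b/k$ calls at that position.

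If the response is drawn from $\nu$, symmetry and Markov's inequality bound the stopping probability by $1/10$, so the error is at most $1/5$. If the response is correct, the error is at most $1/10$. There are finitely many deterministic procedures with this cap. The minimax theorem gives a randomized one with error at most $1/5$ on every type. Hence $R\le10b/k$. □

## B Proof of the Scaling Law

All constants in this appendix are absolute. Call a number *admissible* if it is within $1/20$ of $\{0,1\}$, and write $\lfloor a\rceil$ for its rounding. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the induced operator norms.

### B.1 Rounding inside a product

**Lemma 3.** *Let $A_1,\ldots,A_n$ be diagonal matrices whose diagonal entries are variables. Let $U_0,\ldots,U_n$ be real matrices of the same size, let $\mathbf e$ be a standard basis vector, and let $J\ge0$ be an integer. There is a polynomial of degree at most $n+2J$ and weight at most $4^n16^J\prod_i\|U_i\|_1$ that, on admissible inputs, is within $4^n2^{-J}\prod_i\|U_i\|_2$ of*

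$$\mathbf e^\top U_n\lfloor A_n\rceil U_{n-1}\cdots\lfloor A_1\rceil U_0\,\mathbf e .$$

*Proof.* The binomial series for $(1-4a(1-a))^{-1/2}=|2a-1|^{-1}$ gives

$$\lfloor a\rceil=\sum_{j\ge0}r_j(a),\qquad r_0(a)=a,\qquad r_j(a)=\Big(a-\frac12\Big)\binom{2j}{j}\big(a(1-a)\big)^j\quad(j\ge1).$$

For admissible $a$, we have $4|a(1-a)|\le1/4$, so $|r_j(a)|\le2\cdot4^{-j}$. The polynomial $r_j$ has degree $2j+1$ and weight at most $2\cdot8^j$.

Substitute this series for each $\lfloor A_i\rceil$, and keep the terms with $|\mathbf j|=j_1+\cdots+j_n\le J$. The degree bound is immediate. By submultiplicativity, the error divided by $\prod_i\|U_i\|_2$ is at most

$$\sum_{|\mathbf j|>J}2^n4^{-|\mathbf j|}\le2^{n-J}\sum_{\mathbf j}2^{-|\mathbf j|}=4^n2^{-J}.$$

For the weight, expand the matrix product over index paths. The absolute products of entries of the $U_i$ sum to at most $\prod_i\|U_i\|_1$. Along each path, the retained polynomials have total weight at most

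$$\sum_{|\mathbf j|\le J}2^n8^{|\mathbf j|}\le2^n16^J\sum_{\mathbf j}2^{-|\mathbf j|}=4^n16^J.\qquad\square$$

### B.2 Increasing the horizon

*Proof of Theorem 2(a).* Let $b=d_k(m)$. Split $kT$ responses into $T$ blocks, and let $z_i$ be the OR of block $i$. There are admissible means $a_i\in\mathcal M(b,m)$ with $\lfloor a_i\rceil=z_i$.

Choose a polynomial $q$ of degree $n=O(\sqrt T)$ within $1/100$ of $1-(1-y)^{5T}$ on $[0,1]$. Then $q(T^{-1}\sum_iz_i)$ is within $1/100+e^{-5}<1/40$ of $\mathrm{OR}_{kT}$. As a polynomial in the $z_i$, it has weight at most $C^n$.

Replace each nonconstant monomial using the scalar case of Lemma 3, with $J$ a sufficiently large constant multiple of $n$. The added error is at most $C^n4^n2^{-J}\le1/40$. The resulting polynomial in the $a_i$ has degree $O(n)$ and weight $e^{O(n)}$. Now apply (2). □

### B.3 Parity from approximate ORs

**Lemma 4.** *For every $T\ge1$, there is a polynomial $P$ in variables $(a_I)_{I\subseteq[T]}$, of degree $O(\sqrt T)$ and weight $e^{O(T)}$, with the following property. If $z\in\{0,1\}^T$ and*

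$$\Big|a_I-\prod_{i\in I}(1-z_i)\Big|\le\frac1{20}\quad\text{for every }I,$$

*then $|P(a)-(-1)^{z_1+\cdots+z_T}|\le1/4$.*

*Proof.* Put $n=\lceil2\sqrt T\rceil$, $\vartheta=\pi/(2n)$, and $\kappa=\cos^n\vartheta$. On $\mathbb R^2$, with basis $\mathbf e_0,\mathbf e_1$, define

$$V=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix},\qquad\Pi_y=\begin{pmatrix}1&0\\0&1-y\end{pmatrix},\qquad D=\begin{pmatrix}-\kappa^{-2}&0\\0&1\end{pmatrix}.$$

Let $v_y=(\Pi_yV)^n\mathbf e_0$. When $y=0$, the rotations accumulate and $v_0=\mathbf e_1$. When $y=1$, each rotation is followed by projection onto $\mathbf e_0$, so $v_1=\kappa\mathbf e_0$. Hence $v_y^\top Dv_y=(-1)^y$.

Set $U=V^{\otimes T}$, $\Pi=\bigotimes_i\Pi_{z_i}$, and $\mathbf e=\mathbf e_0^{\otimes T}$. Taking tensor products gives

$$(-1)^{z_1+\cdots+z_T}=\mathbf e^\top(U^\top\Pi)^n\,D^{\otimes T}\,(\Pi U)^n\mathbf e.\tag{3}$$

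Index the tensor basis by subsets of $[T]$. Then $\Pi$ is diagonal, and its entry at $I$ is $\prod_{i\in I}(1-z_i)=\lfloor a_I\rceil$. Thus (3) has the form in Lemma 3, with $2n$ rounded factors.

Since $\vartheta\le\pi/4$, we have $\cos\vartheta\ge e^{-\vartheta^2}$. Both norms of $D^{\otimes T}$ therefore equal $\kappa^{-2T}\le e^{5T/n}$. The matrices $U$ and $U^\top$ have $2$-norm one and $1$-norm $(\cos\vartheta+\sin\vartheta)^T\le e^{\vartheta T}$. Over all fixed matrices in (3),

$$\prod_i\|U_i\|_2\le e^{5T/n},\qquad\prod_i\|U_i\|_1\le e^{\pi T+5T/n}.$$

Choose $J=O(\sqrt T)$ so that $4^{2n}2^{-J}e^{5T/n}\le1/4$. Lemma 3 gives the required degree, weight, and error. □

### B.4 Dividing both resources

**Lemma 5.** *Let $h=\mathrm{OR}_k$ and $m\ge1$. Suppose $u\in\mathcal M(b,Tm)$ is within $1/4$ of $\prod_{i=1}^T(-1)^{h(x_i)}$ for all blocks $x_1,\ldots,x_T$. Then $d_k(Cm)\le Cb/T$.*

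*Proof.* Put $\ell=\lfloor4b/T\rfloor$ and $\delta=(16e^m)^{-4}$. Apply Lemma 1 to $h$ with cap $\ell$ and $\eta=0.49$. Under its first alternative, amplification proves the claim. We show that the second alternative is impossible.

Let $F,G$ be its two laws, and define signed measures

$$\sigma=\tfrac12(G-F),\qquad\alpha=\tfrac12\big(G|_{h=0}-F|_{h=1}\big),\qquad\beta=\sigma-\alpha.$$

The gap exceeds $0.98$, so their total variation norms satisfy $\|\sigma\|\le1$, $\|\beta\|<0.01$, and $\|\alpha\|>0.99$. The sign of $\alpha$ is $(-1)^h$. Consequently,

$$\frac34(0.99)^T\le\int u\,d\alpha^{\otimes T}=\sum_{E\subseteq[T]}(-1)^{|E|}\int u\,d\big(\beta^{\otimes E}\otimes\sigma^{\otimes E^c}\big).\tag{4}$$

Since $|u|\le5/4$, the terms with $|E|\ge T/2$ contribute at most

$$2^T\cdot\tfrac54\cdot100^{-T/2}=\tfrac54\,5^{-T}.$$

Now fix $E$ with $|E|<T/2$. In every run of the score, at most $T/4$ blocks receive more than $\ell$ calls. Hence the set $L\subseteq E^c$ of blocks receiving at most $\ell$ calls has size at least $T/4$.

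Write $u=\sum_Lu_L$ by multiplying the output by the indicator of each value of this set. The mean $u_L$ is realized by a procedure making at most $\ell$ calls on each block in $L$, because it can return zero before exceeding such a cap. We claim that

$$\Big|\int u_L\,d\big(\beta^{\otimes E}\otimes\sigma^{\otimes E^c}\big)\Big|\le e^{Tm}\delta^{|L|}.\tag{5}$$

It suffices to consider deterministic procedures. For a history $\omega$ of calls and outcomes on block $i$, let $w_i(\omega)$ be the integral of its likelihood against that block's signed measure. Let $W_i(\omega)$ be the maximum, over continuations on that block alone, of the sum of $|w_i|$ over their leaves. Continuations must respect the total cap, which is $\ell$ for $i\in L$ and $b$ otherwise.

We have $W_i(\omega)\ge|w_i(\omega)|$. For any permitted next call, $W_i(\omega)$ is also at least the sum of $W_i$ over the resulting histories. The signed mass of a joint leaf is $\prod_iw_i(\omega_i)$. Backward induction therefore bounds the total absolute leaf mass below any joint node by $\prod_iW_i(\omega_i)$. At the root, every $W_i$ is at most one, and $W_i=\mathrm{TV}_\ell(F,G)<\delta$ for $i\in L$. This proves (5).

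Summing over $E$ and $L$, the remaining terms in (4) contribute at most $4^Te^{Tm}\delta^{T/4}=4^{-T}$. Thus

$$\tfrac34(0.99)^T\le\tfrac54\,5^{-T}+4^{-T},$$

which is false for every $T\ge1$. □

### B.5 Decreasing the horizon

*Proof of Theorem 2(b).* Let $b=d_{kT}(m)$, and let $u\in\mathcal M(b,m)$ be within $1/20$ of $\mathrm{OR}_{kT}$. For $I\subseteq[T]$, replace all blocks outside $I$ by simulated incorrect responses. Let $a_I$ be $1-u$ evaluated on the resulting tuple.

Then $a_I\in\mathcal M(b,m+1)$, and $a_I$ is within $1/20$ of $\prod_{i\in I}(1-z_i)$, where $z_i$ is the OR of block $i$. By Lemma 4 and (2), the parity of the $z_i$ has an approximation with error $1/4$ in

$$\mathcal M\big(C\sqrt T\,b,\ C\sqrt T(m+1)+CT\big)\subseteq\mathcal M\big(C\sqrt T\,b,\ C'\sqrt T\,m\big).$$

The inclusion uses $m\ge\sqrt T$. Apply Lemma 5 with $C'm/\sqrt T$ in place of $m$. □

## C Forecasting Consequences

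### C.1 The general horizon

*Proof of Theorem 1.* We first prove, with absolute constants,

$$\begin{aligned}&d_k(m)\asymp kR/m&&(1\le m\le\sqrt k),\\ &c\sqrt k\,d_1(Cm/\sqrt k)\le d_k(m)\le C\sqrt k\,d_1(cm/\sqrt k)&&(m\ge\sqrt k).\end{aligned}\tag{6}$$

Suppose $1\le m\le\sqrt k$. With $T=\lfloor m^2\rfloor$, Theorem 2(b) and Lemma 2 give

$$d_k(m)\ge c\sqrt T\,d_{\lfloor k/T\rfloor}(2C_0)\ge c'kR/m.$$

For $m<C_0$, the matching upper bound is Lemma 2. Otherwise take $T=\lfloor(m/C_0)^2\rfloor$. Theorem 2(a) gives

$$d_k(m)\le C_0\sqrt T\,d_{\lceil k/T\rceil}(0)\le CkR/m.$$

Suppose $m\ge\sqrt k$. The lower bound is Theorem 2(b) with blocks of size one. For the upper bound, put $x=m/(2C_0\sqrt k)$. If $x\ge1$, Theorem 2(a) gives $d_k(m)\le C_0\sqrt k\,d_1(x)$. If $x<1$, then

$$d_k(m)\le d_k(\sqrt k)\le C\sqrt k\,R\le C'\sqrt k\,d_1(x).$$

This proves (6). By Lemma 2, its two lines agree up to constants whenever $m\asymp\sqrt k$. Each line therefore remains valid if the boundary moves by a constant factor.

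From here, constants may depend on $\varepsilon$. For sufficiently large $m_0$ and all $m\ge m_0$, Proposition 2 gives

$$c\,d_k(Cm)\le B_k(m)\le C\,d_k(cm),\qquad cm\ge1.\tag{7}$$

Together with (6), this proves (i). With Lemma 2, it also gives $B_1(m)\asymp R$ on bounded ranges above $m_0$. The lower bound in (ii) follows from (6), (7), and the first inequality of Proposition 2.

For the upper bound in (ii), it remains to compare $d_1$ with $B_1$. Let $C_1$ be the constant in Proposition 2. For $x\ge0$,

$$d_1\big(x/2+C_1(m_0+1)\big)\le C_1B_1\big(m_0+x/(2C_1)\big).$$

If $x\ge2C_1(m_0+1)$, the left side is at least $d_1(x)$. Otherwise both it and $d_1(x)$ are of order $R$ by Lemma 2. Hence $d_1(x)\le CB_1(m_0+cx)$, which completes the proof. □

### C.2 Unknown error rates

*Proof of Corollary 2.* First take $N=1$. A type is an acceptance probability $s$ with $|s-1/2|\ge\Delta$, and it is correct when $s>1/2$. We show that, with $Q=\Delta^{-2}$,

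$$d_1(m)\asymp\max\{\sqrt Q,\ Q/(m+1)\}\qquad(m\ge0).\tag{8}$$

*Upper bound.* Let $1\le n\le1/\Delta$. A majority of $\Theta((n\Delta)^{-2})$ verdicts has acceptance probability at least $c/n$ from $1/2$, on the correct side. Jackson's theorem gives a polynomial of degree $O(n)$, bounded by $2$ on $[0,1]$, that is within $1/20$ of the step function outside this gap. By (2), $d_1(Cn)\le C/(n\Delta^2)$. Take $n\asymp\min\{m,1/\Delta\}$. For bounded $m$, use a plain majority of $O(\Delta^{-2})$ verdicts.

*Lower bound.* By monotonicity, assume $m\ge1$. The mean $u$ of a $(b,m)$-score is a polynomial of degree at most $b$. For complex $z$,

$$|u(z)|\le e^m(|z|+|1-z|)^b\le\exp\big(m+2b|z-\tfrac12|^2\big).$$

Put $r=\frac14\min\{1,\sqrt{m/b}\}$ and $n=\min\{b,\lceil4m\rceil\}$. On $|z-\frac12|\le4r$, we have $|u|\le e^{3m}$. By Cauchy's estimate, the degree-$n$ Taylor polynomial $q$ at $1/2$ is within $1/20$ of $u$ on $|s-\frac12|\le r$.

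Suppose $u$ approximates correctness within $1/20$, and set $\delta=\Delta/r$. We claim that $n\delta>1/4$. If not, write

$$\big[q(\tfrac12+rx)-q(\tfrac12-rx)\big]^2=H(x^2).$$

Then $H$ has degree at most $n$, $H(0)=0$, and $0.64\le H\le1.44$ on $[\delta^2,1]$. Let $K=\max_{[0,1]}|H|$. Markov's polynomial inequality gives $|H'|\le2n^2K$. Hence $K\le1.44+K/8$, so $K\le2$. It follows that $H(\delta^2)\le K/8\le1/4$, a contradiction.

Thus $n\Delta/r>1/4$, which implies $\Delta^2b\min\{b,m\}\ge c$. This proves (8).

By (6) and Lemma 2, whenever $d_1$ has the form (8) with $Q\ge1$, the function $d_k$ has that form with $kQ$ in place of $Q$. An $N$-step response is incorrect exactly when some step is invalid. Exchanging the two labels therefore shows that the $N$-step verifier satisfies (8) with $Q=N/\Delta^2$. Apply the same observation again, and then use (7). □

### C.3 One verdict per response

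*Proof of Proposition 1.* Given $p$, verdicts $Y_i$ are iid Bernoulli with mean $f+(\tau-f)p$.

*Upper bound.* If $k<3/\varepsilon$, average the bounded unbiased estimator $\prod_{i\le k}[1-(Y_i-f)/(\tau-f)]$ of $(1-p)^k$. Otherwise put $t=\min\{\sqrt k,m\}$ and, for a small constant $c$, set

$$T=\lceil ct^2\rceil,\qquad K=k/T,\qquad h=\lceil4K\max\{1,fK\}\rceil,\qquad\kappa=\frac K{h(\tau-f)}.$$

Then $\kappa\le1$ and $h\kappa^2f\le4$. Direct calculation gives $\mathbb E[(1-\kappa(Y_i-f))^2]\le1+\kappa^2f$ for every $p$. The product of $h$ factors $1-\kappa(Y_i-f)$ thus has mean $x=(1-Kp/h)^h\in[0,1]$ and second moment at most $e^4$. Also,

$$(1-p)^k\le x^T\le e^{-kp}\le(1-p)^k+1/k.$$

Approximate $x^T$ within $\varepsilon/3$ by a polynomial of degree $n=O(\sqrt T)$, and estimate its monomials by products of independent blocks. The resulting estimator has root mean square at most $C^n$. For small $c$ and large enough $m$, its average over tasks has standard deviation at most $\varepsilon/3$. It uses $nh=O(\max\{k/t,fk^2/t^3\})$ verdicts, which is the stated order.

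*Lower bound.* Suppose $b\ge1$ verdicts suffice. Fix $\eta\in(\varepsilon,1/2)$ and a large constant $L$. Put $n=\min\{b,\lceil Lm\rceil\}$. If $Ln^2>k$, both $b$ and $m$ are at least $c\sqrt k$, and the bound follows.

Otherwise let $\rho=Ln^2/k\le1$. A degree-$n$ polynomial within $\eta$ of $(1-p)^k$ on $[0,\rho]$ has derivative at most $4k/L$ in absolute value, by Markov's polynomial inequality. Comparing $p=0$ with $p=\sqrt L/k$ gives

$$1-e^{-\sqrt L}\le2\eta+4/\sqrt L,$$

which fails for large $L$. Hahn–Banach duality, as in Dewasurendra (2026, Theorem 1), now gives two laws on $[0,\rho]$ with the same first $n$ moments and a pass@k gap above $2\eta$. If $n=b$, they are indistinguishable, a contradiction. Hence $n=\lceil Lm\rceil$.

For complex $w$,

$$|f+w|+|1-f-w|\le1+\min\{2|w|,\ |w|^2/f\},$$

where the second entry is omitted if $f=0$. For complex $|p|\le e^2\rho$, the absolute likelihoods of all $b$-verdict strings therefore sum to at most $\exp(Cb\min\{\rho,\rho^2/f\})$.

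If this is at most $e^n$, Cauchy's estimate and moment matching bound the one-task total variation distance by

$$\sum_{j>n}e^{n-2j}\le e^{-n}.$$

For large $L$, we have $Me^{-n}\le1-\varepsilon/\eta$, so the two-point bound contradicts error $\varepsilon$. Therefore

$$b\ge\frac{cn}{\min\{\rho,\rho^2/f\}}\ge c'\max\{k/m,\ fk^2/m^3\}.$$

Since $m\le n\le\sqrt k$ in this case, we also have $b\ge c'\sqrt k$. □

## References

Belovs, A. (2015). Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity*, 24(2).

Ben-David, S., Bouland, A., Garg, A., and Kothari, R. (2018). Classical lower bounds from quantum upper bounds. In *FOCS*.

Bogdanov, A. and Williamson, C. (2017). Approximate bounded indistinguishability. In *ICALP*.

Brown, B., et al. (2024). Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787.

Dewasurendra, P. (2026). Extrapolation is an assumption: Sharp limits for pass@k forecasting. Manuscript.

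Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19(2).

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5).

Göös, M., Jayram, T. S., Pitassi, T., and Watson, T. (2018). Randomized communication versus partition number. *ACM Transactions on Computation Theory*, 10(1).

Huang, X. and Viola, E. (2022). Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 14(1).

Iyengar, S. (2026). Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255.

Kazdan, J., et al. (2025). Efficient prediction of pass@k scaling in large language models. arXiv:2510.05197.

Kwiat, P., Weinfurter, H., Herzog, T., Zeilinger, A., and Kasevich, M. A. (1995). Interaction-free measurement. *Physical Review Letters*, 74(24).

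Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*.

Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14(3).

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rogan, W. J. and Gladen, B. (1978). Estimating prevalence from the results of a screening test. *American Journal of Epidemiology*, 107(1).

Shaltiel, R. (2003). Towards proving strong direct product theorems. *Computational Complexity*, 12.

Sherstov, A. A. (2012). Strong direct product theorems for quantum communication and query complexity. *SIAM Journal on Computing*, 41(5).

Sherstov, A. A. (2013). Making polynomials robust to noise. *Theory of Computing*, 9.

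Singh, P. and Singh, P. (2026). What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245.

Stroebl, B., Kapoor, S., and Narayanan, A. (2024). Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. arXiv:2411.17501.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In *ICML*.

Zhang, J., Wen, X., and Chen, Y. (2026). Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876.
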